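# Dwell Time and Gain Bounds for Linear Systems with Hidden Switching in a Finite Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear system that switches among $N$ known modes, with at least $\tau$ steps between switches. The active mode is not observed. The modes may be unstable and need not be distinguishable, but they are bounded, stabilizable and detectable with common constants. We show that a dwell time depending only on these constants, and not on $N$ or on any dimension, suffices for input-to-state stabilization by output feedback. We then determine how the best peak gain of a deterministic controller depends on $\tau$, in the worst case over mode sets of all dimensions. For fixed large $\tau$ and $N\to\infty$, it is $N^{1/2+\Theta(1/\tau)}$ under output feedback and $N^{1/2+\exp(-\Theta(\tau))}$ under state feedback. The lower bounds hold once the common constants exceed explicit thresholds.

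## I. Introduction

This work asks how fast a linear system may switch within a finite set of models if a controller that does not see the switches is to keep it stable.

Chatzikiriakos and Iannelli [1] showed that a time-invariant system can be identified from a finite set without any stability assumption. Under a signal-to-noise condition, their sample size is logarithmic in the number $N$ of candidates. One of their motivations is to find the active mode of a switched system in order to control it. In that application, identification has a deadline. The state may grow while data are collected, and it must be brought back before the next switch. Stronger excitation shortens the experiment, but also enlarges the state.

A sample size of order $\log N$ suggests that the time between switches has to grow with $N$. We show that it does not, and we quantify what fast switching costs.

*Related Works.* The analysis of [1] has been extended to designed inputs [2] and to misspecified sets [3]. Minimax adaptive control certifies closed-loop gains for finite model sets under state feedback [4] and output feedback [5]. For partially observed plants, Sun and Jadbabaie find the matching controller in $O(N\operatorname{polylog}N)$ steps [6]. They later obtain $O(\alpha\operatorname{polylog}N)$ steps, where $\alpha\le N$ is the independence number of an information graph [7]. For a continuum of plants, the transient can be exponential in the dimension [8], [9]. In all these guarantees the unknown nominal model is constant in time.

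For switching plants, stability under sufficiently slow hidden switching is known from supervisory control [10] and from mode estimation [11], see also [12]. In the results known to us, the required dwell time depends on the model set, for example through the number of modes or through an observation window that grows with the state dimension. We know of no lower bounds that relate the gain jointly to $N$ and the dwell time.

*Contribution.* Under uniform stabilizability and detectability (Assumption 1), we prove three results for deterministic controllers and worst-case disturbances.

1. A dwell time $\tau_0$ independent of $N$ and of all dimensions suffices for exponential input-to-state stabilization by output feedback.
2. For fixed large $\tau$, the worst-case optimal gain under output feedback is $N^{1/2+\Theta(1/\tau)}$.
3. When the state is measured, it is $N^{1/2+\exp(-\Theta(\tau))}$.

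The lower bounds require $\kappa\ge5$ and $\rho\ge1/2$ in Assumption 1, and use a number of inputs proportional to $N$.

We borrow four ideas: multiplicative weights over switching sequences [13], [14], the girth argument for greedy spanners [15], restarts for an unknown disturbance level as in [9], and an adversary that stays orthogonal to the applied inputs, in the spirit of [8].

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The $l$-th coordinate of $u$ is $u(l)$. Unless stated otherwise, $O(\cdot)$ and $\Theta(\cdot)$ hide constants depending only on $\kappa$ and $\rho$. We set $\ell=2\lceil\log_2N\rceil$, with $N\ge2$.

## II. Preliminaries

### A. Problem setup

Consider the system
$$x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t+w_t,\qquad y_t=C_{\sigma_t}x_t+v_t. \tag{1}$$
The set $\mathcal S=\{(A_i,B_i,C_i)\}_{i\in[N]}$ is known and may contain repetitions. The signal $\sigma$, the initial state and the disturbances are unknown. A time $t\ge1$ is a *switch* if $\sigma_t\ne\sigma_{t-1}$. Given an integer $\tau\geq 1$, we call $\sigma$ *admissible* if any two switches are at least $\tau$ apart.

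**Assumption 1.** There are $\kappa\ge1$, $\rho\in(0,1)$ and matrices $K_i,L_i$ such that $A_i,B_i,C_i,K_i,L_i$ have norm at most $\kappa$, and
$$\|(A_i+B_iK_i)^t\|\le\kappa\rho^t,\qquad\|(A_i+L_iC_i)^t\|\le\kappa\rho^t$$
for all $i\in[N]$ and $t\ge0$.

A *controller* is a deterministic rule that computes $u_t$ from $y_0,\dots,y_t$. It may depend on $\mathcal S$ and $\tau$. It does not know the disturbance level
$$d=\max\Big\{\|x_0\|,\ \sup_t\|w_t\|,\ \sup_t\|v_t\|\Big\}.$$

**Definition 1 (Optimal gain).** A controller has gain at most $\Gamma$ if
$$\sup_t\max\{\|x_t\|,\|u_t\|\}\le\Gamma d$$
for all admissible $\sigma$ and all $x_0,w,v$. The optimal gain of $\mathcal S$ is the infimum of such $\Gamma$ over all controllers. For fixed $(\kappa,\rho)$, let $\Gamma_{\rm out}(N,\tau)$ be the supremum of the optimal gain over all sets of $N$ modes, of any dimensions, that satisfy Assumption 1. Let $\Gamma_{\rm st}(N,\tau)$ be the same supremum restricted to $C_i=I$.

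Both quantities are nonincreasing in $\tau$. A priori, they may be infinite.

### B. Certainty equivalence on blocks

We divide time into blocks of length $b$. At the start of block $k$, the controller selects an index $i=i_k$ and a probe $p_k$, which stacks $b$ input vectors $p_{k,0},\dots,p_{k,b-1}$. During the block it applies
$$u_t=K_i\xi_t+p_{k,t-kb},\qquad \xi_{t+1}=(A_i+B_iK_i+L_iC_i)\xi_t-L_iy_t, \tag{2}$$
with the reset $\xi_{kb}=0$.

Let $X_k=x_{kb}$, let $z_k$ stack the inputs and outputs of block $k$, and let $\omega\in[N]^b$ list its modes. By linearity,
$$X_{k+1}=F_{\omega i}X_k+F'_{\omega i}p_k+\eta_k, \tag{3a}$$
$$z_k=H_{\omega i}X_k+\Phi_{\omega i}p_k+\eta'_k, \tag{3b}$$
$$X_{k+1}=\Psi_\omega X_k+\Psi'_\omega z_k+\eta''_k, \tag{3c}$$
where $\eta_k,\eta_k',\eta_k''$ are linear in the disturbances of the block. Equation (3c) comes from iterating
$$x_{t+1}=(A_{\sigma_t}+L_{\sigma_t}C_{\sigma_t})x_t+B_{\sigma_t}u_t-L_{\sigma_t}(y_t-v_t)+w_t .$$

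A block is *pure* if its mode is a constant $j$, and we then write $j$ for $\omega$. Let $T_j$ be the Toeplitz matrix that maps $b$ inputs of mode $j$ to the outputs at the same times, from zero initial state. Modes $i,j$ are *near* if $\|T_i-T_j\|\le\varepsilon$ and *far* otherwise. Block $k$ is *good* if it is pure and its mode is near $i_k$.

**Proposition 1.** Under Assumption 1, there are $b$, $\varepsilon>0$ and $\Lambda\ge1$, depending only on $(\kappa,\rho)$, such that:

(a) The six matrices in (3) have norm at most $\Lambda/2$, and the three disturbance terms have norm at most $\Lambda d$. Within block $k$, both $\|x_t\|$ and $\|u_t\|$ are at most $\Lambda(\|X_k\|+\|p_k\|+d)$.

(b) $\|\Psi_j\|\le1/4$ for all $j$, and $\|F_{ji}\|\le1/4$ if $i,j$ are near.

(c) $\|\Phi_{ji}-\Phi_{j'i}\|\ge1/\Lambda$ for all $i$ if $j,j'$ are far.

The proof is in Appendix B.

## III. Identification and control under hidden switching

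### A. A gain upper bound

We need two facts about probes, proved in Appendix C. In both, $g$ is a standard Gaussian vector. The first says that $2n$ input directions separate all well-separated pairs among $n$ models.

**Proposition 2.** Let $M_1,\dots,M_n$, with $n\le N$, be matrices of equal size. There is an orthogonal projector $P$ of rank at most $2n$ with the following property. For each pair with $\|M_j-M_{j'}\|\ge1/\Lambda$, there is a unit vector $e$ such that
$$\mathbb P\big[|f+e^\top(M_j-M_{j'})Pg|\le s\big]\le\Lambda\ell s\qquad\text{for all }f\in\mathbb R,\ s>0 .$$

Such a probe can have Euclidean norm of order $\sqrt N$, so an observer would need order $\log N$ steps to forget it. The second fact gives a norm in which the probe is small, while the dynamics obey almost the same bounds.

**Proposition 3.** Let $\mathcal F$ be a set of square matrices and $\mathcal E$ a set of unit vectors in the same space, each with at most $m$ elements, where $m\ge2$. There is a norm $\|\cdot\|_*$ such that:

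(a) $\|x\|/\sqrt N\le\|x\|_*\le\|x\|$, and $|e^\top x|\le\|x\|_*$ for $e\in\mathcal E$.

(b) $\|Mx\|_*\le2\|M\|\|x\|_*$ for $M\in\mathcal F$.

(c) $\mathbb E\|Pg\|_*\le7\sqrt{\log m}$ for every orthogonal projector $P$ of rank at most $2N$.

**Theorem 1.** For every $\kappa\ge1$ and $\rho\in(0,1)$ there are $\tau_0$ and $c$ such that, for all $N\ge2$ and $\tau\ge\tau_0$,
$$\Gamma_{\rm out}(N,\tau)\le c^\tau(\log 2N)^8\,N^{\frac12+\frac c\tau}, \tag{4a}$$
$$\Gamma_{\rm st}(N,\tau)\le c^\tau\log(2N)\,N^{\frac12+e^{-\tau/c}} . \tag{4b}$$

*Proof.* Step a) reduces the problem to a known disturbance level. Steps b) to d) prove (4a), and step e) proves (4b).

Pad vectors and matrices with zeros so that all matrices in (3) act on one space. Call a norm $\|\cdot\|_*$ *compatible* if $\|x\|_*\le\|x\|$ and $\|Mx\|_*\le2\|M\|\|x\|_*$ for each of these matrices. The Euclidean norm is compatible.

Define $\beta\in(0,1)$ by $(2\Lambda)^{2\beta}=6/5$, and take $\tau_0\ge2(3b+4)/\beta$. We will repeatedly multiply factors that equal $1/2$ or $\Lambda$. If at most $\beta n+q$ of $n$ such factors equal $\Lambda$, their product is at most
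$$(2\Lambda)^q(3/4)^n. \tag{5}$$

Among $n$ consecutive blocks, at most $nb/\tau+1\le\beta n+1$ are impure. Hence (3c), Proposition 1 and (5) give, in any compatible norm,
$$\|X_k\|_*\le10\Lambda^2\Big(d+\max_{l<k}\|z_l\|_*\Big). \tag{6}$$
Likewise, let $\hat X$ follow (3c) with the true modes and without $\eta''$, starting from $\hat X_l=0$. Then for $k\ge l$,
$$\|X_k-\hat X_k\|_*\le2\Lambda(3/4)^{k-l}\|X_l\|_*+8\Lambda^2d. \tag{7}$$

*a) Reduction to a known disturbance level.* Fix a compatible norm with $\|x\|\le S\|x\|_*$, and numbers $Q,G\ge1$. Suppose that for each $D>0$ we have a policy for choosing $(i_k,p_k)$ that can be started at any block $k_0$. Suppose that it always uses $\|p_k\|_*\le QD$ and satisfies:

> **(P)** If $d\le D$ and $\|X_k\|_*\le20\Lambda^2QD$ for all $k\le k_0$, then $\|X_k\|_*\le GQD$ for all $k\ge k_0$.

We claim that some controller then has gain $O(SG^2Q)$.

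Begin with $D=0$, zero probes and any index. Whenever a block ends with $\|z_k\|_*>3\Lambda GQD$, replace $D$ by $\|z_k\|_*/Q$ and start the policy for this level. If $d=0$, all signals vanish, so assume $d>0$.

At the start of each block, all earlier $\|z_l\|_*$ are at most $3\Lambda GQD$ for the current $D$. By (6) and (3b),
$$\|X_k\|_*+\|z_k\|_*=O(GQD+d). \tag{8}$$
Immediately after a restart, all earlier $\|z_l\|_*$ are at most $QD$. If the new level satisfies $D\ge d$, then (6) gives the hypothesis of (P). By (3b), $\|z_k\|_*\le3\Lambda GQD$ from then on, so no further restart occurs.

Every restart therefore leaves a level below $d$. By (8), it produces a level that is $O(Gd)$. Applying (8) again gives $\|X_k\|_*+\|p_k\|_*=O(G^2Qd)$ for all $k$, and Proposition 1(a) proves the claim.

*b) Identifying the mode from outputs.* For each $i$, apply Proposition 2 to $\Phi_{1i},\dots,\Phi_{Ni}$ and call the projector $P_i$. Let $\mathcal E$ collect the resulting unit vectors, and let $\mathcal F$ collect all matrices in (3). Both sets have at most $6N^{b+3}$ elements. Proposition 3 gives a compatible norm with $S=\sqrt N$ and $\mathbb E\|P_ig\|_*\le c_2\sqrt\ell$, where $1\le c_2=O(1)$. Set
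$$c_1=\frac{2(4b+5)}\beta,\quad R=(2N^{1/\tau})^{c_1},\quad\theta=11\Lambda^3,\quad\alpha=8\theta\Lambda\ell R^2,\quad Q=4c_2\alpha\sqrt\ell .$$
Let $W$ be the least integer with $W\ge\tau$ and $28\Lambda^2Q(9/10)^W\le1$, and put $G=28\Lambda^2(6/5)^W$. Then
$$(3/4)^WGQ\le1. \tag{9}$$

From $k_0$ on, group the blocks into epochs of $W$ blocks. Consider an epoch that starts at block $k_1$, and let $l=\max\{0,k_1-W\}$. A *hypothesis* $h$ is an admissible mode sequence on blocks $l,\dots,k_1+W-1$. Each hypothesis computes $\hat X^h_k$ from the recorded data by (3c), using its own modes, omitting $\eta''$, and starting from $\hat X^h_l=0$. If its modes in block $k$ are $\omega$, its prediction for a probe $p$ is
$$\hat z^h(p)=H_{\omega i_k}\hat X_k^h+\Phi_{\omega i_k}p .$$
Two hypotheses *conflict* in block $k$ if both are pure there and their modes are far. They *collide* under $p$ if their predictions are within $2\theta D$ in $\|\cdot\|_*$.

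The policy maintains a set $V$ of hypotheses and two weights $\mu(h),\nu(h)$, extended to sets by summation. At the start of the epoch, $V$ contains all hypotheses, all weights equal one, and $i_{k_1}$ is arbitrary. In block $k$ the policy does the following.

1. Choose $p_k$ with $\|p_k\|_*\le QD$ such that
$$\sum_{\substack{(h,h')\in V^2\\ \text{conflicting and colliding}}}\mu(h)\nu(h')\le\frac{\mu(V)\nu(V)}{R^2}. \tag{10}$$
2. After the block, delete every $h$ with $\|z_k-\hat z^h(p_k)\|_*>\theta D$.
3. Let $V^\circ$ be the survivors that are pure in block $k$, and let $V^\circ(i)$ be those among them whose mode is far from $i$. Choose $i_{k+1}\in[N]$ to minimize $\mu(V^\circ(i))$.
4. Multiply $\mu$ by $R$ on $V^\circ(i_{k+1})$. Divide $\nu$ by $R$ on the survivors outside $V^\circ$.

To see that the probe in item 1 exists, draw $p=\alpha DP_{i_k}g$. The predictions of a conflicting pair differ by a fixed vector plus $(\Phi_{ji_k}-\Phi_{j'i_k})p$. By Propositions 1(c), 2 and 3(a), the pair collides with probability at most $2\theta\Lambda\ell/\alpha=1/(4R^2)$. Also $\mathbb E\|p\|_*\le QD/4$. By Markov's inequality, each of the two requirements fails with probability at most $1/4$. Randomness is used only to prove existence, and the policy selects a suitable probe by a fixed rule.

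*c) Counting identification errors.* We show that if the true hypothesis survives an epoch, then at most $\beta W$ of its blocks are not good.

First, the product $\mu(V)\nu(V)$ at most doubles in each block. Below, $V,\mu,\nu$ denote the values before the block. Any two survivors collide, so (10) yields
$$\sum_{h'\in V^\circ}\nu(h')\,\mu\big(V^\circ(\text{mode of }h')\big)\le\frac{\mu(V)\nu(V)}{R^2}.$$

- If $\nu(V^\circ)\ge\nu(V)/R$, this gives $\mu(V^\circ(i_{k+1}))\le\mu(V)/R$. The total of $\mu$ at most doubles, and the total of $\nu$ does not increase.
- Otherwise, the new total of $\nu$ is at most $2\nu(V)/R$, and the new total of $\mu$ is at most $R\mu(V)$.

Let $M$ be the initial number of hypotheses, and let $s\le Wb/\tau+1$ be the number of switches inside the epoch. Let $m$ count its pure blocks $k$ whose true mode is far from the index $i_{k+1}$ chosen in item 3. The true hypothesis ends with $\mu=R^m$ and $\nu\ge R^{-s}$. Hence
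$$R^{m-s}\le2^WM^2 .$$

A block $k>k_1$ is good if the mode is constant on blocks $k-1$ and $k$, and block $k-1$ is not counted in $m$. The number of blocks that are not good is thus at most
$$1+2s+m\le1+3s+\frac{W+2\log_2M}{\log_2R}. \tag{11}$$

Any $\tau$ consecutive times contain at most one switch, so $M\le N(\tau N)^{\lceil2Wb/\tau\rceil}$. Since $W\ge\tau\ge\log_2\tau$,
$$\log_2M\le(2b+2)W\Big(1+\frac{\log_2N}\tau\Big)=\frac{(2b+2)W}{c_1}\log_2R .$$
Therefore (11) is at most $(3b+4)W/\tau+(4b+5)W/c_1\le\beta W$.

*d) Closing the loop.* Assume the hypothesis of (P). We prove by induction over epochs that the true hypothesis survives and that $\|X_k\|_*\le GQD$.

Suppose this holds up to the start $k_1$ of an epoch. For the first epoch it holds because $G\ge20\Lambda^2$. For every block $k$ of the epoch we have
$$(3/4)^{k-l}\|X_l\|_*\le D.$$
Indeed, this follows from $\|x_0\|\le D$ if $l=0$, and from (9) otherwise. By (7) and (3b), the prediction error of the true hypothesis is at most $\Lambda(2\Lambda+8\Lambda^2)D+\Lambda D\le\theta D$. So it survives the epoch, and step c) applies.

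By (3a) and Proposition 1,
$$\|X_{k+1}\|_*\le a_k\|X_k\|_*+2\Lambda QD, \tag{12}$$
where $a_k=1/2$ for good blocks and $a_k=\Lambda$ otherwise. A run of $n$ blocks between $k_0$ and the end of this epoch meets at most $n/W+2$ epochs. At most $\beta n+2\beta W$ of its blocks are therefore not good. By (5), the product of its factors is at most $(6/5)^W(3/4)^n$. Summing (12) gives
$$\|X_k\|_*\le(6/5)^W(20\Lambda^2+8\Lambda)QD\le GQD$$
up to the start of the next epoch. This proves (P).

Since $6/5\le(10/9)^2$, we have $G=O((6/5)^\tau Q^2)$. Moreover, $Q=O(\ell^{3/2}N^{2c_1/\tau})$. Step a) gives a gain of $O\big((6/5)^{2\tau}\sqrt N\,Q^5\big)$, which proves (4a).

*e) Using state measurements.* Let $C_i=I$ and use the Euclidean norm, so $S=1$. The estimate $\hat X_k=y_{kb}$ is within $d$ of $X_k$. Redefine the parameters as
$$W=\Big\lfloor\frac{\beta\tau}{2b}\Big\rfloor,\quad q=\Big\lfloor\frac{\beta W}6\Big\rfloor,\quad\gamma=\frac1{(5/4)^q-1},\quad\bar N=N^{1+\gamma},\quad Q=100\Lambda^2\ell\sqrt{\bar N},$$
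and enlarge $\tau_0$ so that $q\ge1$. Block $k$ raises an *alarm* if
$$\|\hat X_{k+1}\|>\tfrac12\|\hat X_k\|+4\Lambda QD .$$
When $d\le D$, inequality (12) shows that good blocks raise no alarm. It also gives $\|\hat X_{k+1}\|\le\Lambda\|\hat X_k\|+4\Lambda QD$ for every block.

Each epoch of $W$ blocks starts with $V=[N]$. Mode $j$ predicts $H_{ji_k}\hat X_k+\Phi_{ji_k}p$. In block $k$, with $n=|V|$, the policy does the following.

1. Choose $\|p_k\|\le QD$ so that at most $n^2\sqrt{n/\bar N}$ ordered far pairs in $V$ have predictions within $4\Lambda D$ of each other.
2. After the block, delete the modes whose prediction error exceeds $2\Lambda D$. If there is an alarm, also delete the modes near $i_k$.
3. Let $i_{k+1}$ be a survivor that is far from the fewest survivors.

If $V$ is empty, the policy uses a zero probe and any index.

For item 1, apply Proposition 2 to $\{\Phi_{ji_k}\}_{j\in V}$ and draw $p=QD\,Pg/(4\sqrt{2n})$. Then $\mathbb E\|p\|\le QD/4$. A far pair has predictions within $4\Lambda D$ with probability at most
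$$16\Lambda^2\ell\sqrt{2n}/Q\le\tfrac14\sqrt{n/\bar N}.$$
Markov's inequality again yields a suitable probe.

Let $n_k$ be the size of $V$ before block $k$, and let $f$ be the number of survivors far from $i_{k+1}$. Every survivor is far from at least $f$ survivors, and all survivors have predictions within $4\Lambda D$ of each other. Thus $f^2\le n_k^2\sqrt{n_k/\bar N}$. If block $k+1$ lies in the same epoch and raises an alarm, at most $f$ modes remain. Before any reset of $V$, we then have
$$n_{k+2}/\bar N\le(n_k/\bar N)^{5/4}. \tag{13}$$

Now let $d\le D$ and consider an epoch with constant mode. The true mode is never deleted. Suppose that $r$ blocks of the same parity, other than the first block, raise alarms. Then (13) gives $1/\bar N\le(N/\bar N)^{(5/4)^r}$. This means $(5/4)^r\le1+1/\gamma$, that is, $r\le q$. The epoch therefore has at most $2q+1\le\beta W/2$ alarms.

The epochs that meet a run of $n$ blocks span at most $n+2W$ blocks. Charging $W$ alarms to each switch, the run has at most
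$$\frac\beta2(n+2W)+W\Big(\frac{(n+2W)b}\tau+1\Big)\le\beta n+3W$$
alarms. Apply (5) to the recursion for $\|\hat X_k\|$. This proves (P) with $G=38\Lambda^2(2\Lambda)^{3W}=e^{O(\tau)}$. Finally, $q=\Theta(\tau)$, so $\gamma\le e^{-\tau/c}$ for suitable $c$ and $\tau_0$. Step a) gives (4b). ∎

**Corollary 1 (Exponential stability).** Let Assumption 1 hold and put $\lambda=\sqrt\rho$. After enlarging $\tau_0$ and $c$, for every $\tau\ge\tau_0$ there is a controller such that, for all admissible $\sigma$ and all $x_0,w,v$,
$$\max\{\|x_t\|,\|u_t\|\}\le\Gamma\max\Big\{\lambda^t\|x_0\|,\ \max_{s<t}\lambda^{t-1-s}\|w_s\|,\ \max_{s\le t}\lambda^{t-s}\|v_s\|\Big\}.$$
Here $\Gamma$ is the right side of (4a), or of (4b) if $C_i=I$.

*Proof.* The signals $\lambda^{-t}(x_t,u_t,y_t)$ obey (1) with modes $(A_i/\lambda,B_i/\lambda,C_i)$ and disturbances $\lambda^{-t-1}w_t$ and $\lambda^{-t}v_t$. These modes satisfy Assumption 1 with constants $(\kappa/\lambda,\lambda)$. Apply the controller constructed for Theorem 1 to them. By causality, the disturbances that do not affect time $t$ may be set to zero. ∎

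**Remark 1.** Corollary 1 holds for each realization of the disturbances. It therefore covers the Gaussian noise of [1], as well as switching signals that react to the noise and the inputs.

### B. A gain lower bound

The next theorem shows that both dependences on $\tau$ are necessary.

**Theorem 2.** Let $\kappa\ge5$ and $\rho\in[1/2,1)$. There is an absolute constant $c_0$ such that, for all $\tau\ge1$,
$$\Gamma_{\rm out}(N,\tau)\ge c_0^{-\tau}N^{\frac12+\frac1{\tau+1}}\qquad\text{if }\log N\ge c_0\tau^2, \tag{14a}$$
$$\Gamma_{\rm st}(N,\tau)\ge c_0^{-1}N^{\frac12+\frac{(2/3)^\tau}{\tau+1}}\qquad\text{if }\log N\ge c_02^\tau. \tag{14b}$$
The same lower bounds hold for the peak of $\max\{\|x_t\|,\|u_t\|\}$ when $v=0$ and the controller knows that $d\le1$.

The proof is in Appendix A. One family of modes forces the controller to apply a large input in a small subspace. A switch transfers this input to the state. A second family then hides which of many actuators works.

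### C. Analysis of the gain bounds

In this subsection, $\kappa\ge5$ and $\rho\ge1/2$.

*a) Dwell time for a given gain.* Theorems 1 and 2 determine the order of the least $\tau$ for which the worst-case gain meets a target. In the table, $\eta>0$ is small, $a$ is a sufficiently large constant depending on $(\kappa,\rho)$, and $N$ is large given these quantities.

| Target gain | State feedback | Output feedback |
|---|---|---|
| finite | $O(1)$ | $O(1)$ |
| $N^{1/2+\eta}$ | $\Theta(\log(1/\eta))$ | $\Theta(1/\eta)$ |
| $\sqrt N\,e^{a\sqrt{\log N}}$ | $\Theta(\log\log N)$ | $\Theta(\sqrt{\log N})$ |

For the last two rows, insert a large multiple of the stated order into (4) and a small multiple into (14), and use monotonicity in $\tau$. For these targets, output feedback needs an exponentially longer dwell time than state feedback.

*b) The role of state measurements.* With state measurements, the only uncertainty is the current mode. Deleting candidates frees input energy for the remaining ones, which gives the accelerating recursion (13). With output measurements, each switch can also store order $\log N$ bits in the hidden state. The proof of (14a) uses these bits to cancel the response to later probes, at a rate of about $(\log N)/\tau$ bits per step.

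*c) Quality of identification.* Suppose that a bound $D\ge d$ is known and that the policy of step b) runs from time zero. Steps c) and d) then give an identification guarantee. In every epoch, all but a fraction $\beta$ of the blocks use a model whose Toeplitz matrix is within $\varepsilon$ of that of the active mode.

## IV. Example

The conclusion of [1] asks what finiteness of the hypothesis class contributes. For hidden switching, the following example shows that it cannot be dropped. Fix any $\tau$ and consider the scalar modes
$$x_{t+1}=4x_t+a^\top u_t,\qquad y_t=x_t,\qquad a\in\mathbb R^{\tau+1},\ \|a\|=1 .$$
This compact family satisfies the bounds of Assumption 1 with $\kappa=5$ and $\rho=1/2$, using $K=-4a$ and $L=-4$.

Feed any deterministic controller the measurements $y_t=4^t$. On each successive interval of $\tau$ steps, some unit vector $a$ is orthogonal to all the inputs it produces. Hence $x_t=4^t$ is a noise-free closed-loop trajectory with dwell time $\tau$.

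So no dwell time depending only on $(\kappa,\rho)$ suffices for all compact families. By Corollary 1, a single absolute dwell time suffices for every finite subset of every one of these families.

## V. Conclusion

A finite set of uniformly stabilizable and detectable linear modes can be stabilized under hidden switching with a dwell time independent of its size and dimensions. For deterministic controllers, and classes with $\kappa\ge5$ and $\rho\ge1/2$, the exponent of $N$ in the worst-case gain approaches $1/2$ as $\tau$ grows. It does so exponentially fast under state feedback and at rate $1/\tau$ under output feedback.

The constants in these two rates remain open. Our output-feedback controller enumerates mode sequences, and we make no claim of computational efficiency. The lower bounds do not address randomized controllers evaluated in expectation against a switching signal fixed in advance.

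## Appendix

### A. Proof of Theorem 2

Put
$$n=\lfloor N/4\rfloor,\qquad Y=\tfrac13n^{1/(\tau+1)},\qquad\zeta=4^{-\tau}Y .$$
For large $c_0$, the condition in (14a) gives $\zeta\ge2^\tau$ and $3Y\ge\log_2n+2$. The condition in (14b) gives $\zeta^{(2/3)^\tau}\ge4$. In both cases $Y\ge1$ and $n\ge\tau+1$.

*a) The modes.* The state space has orthonormal basis $e_0,\dots,e_\tau$. Let $J$ be the shift with $Je_0=0$ and $Je_j=e_{j-1}$. The input lies in $\mathbb R^n$, and $\bar u$ denotes its first $\tau+1$ coordinates. Let $\mathcal A$ be a $1/Y$-net of the unit sphere of $\mathbb R^{\tau+1}$. By the volume bound, we may take $|\mathcal A|\le(1+2Y)^{\tau+1}\le n$.

Both constructions contain the following modes, written without disturbances:
$$x^+=(4x(0)+a^\top\bar u)e_0,\qquad a\in\mathcal A, \tag{15}$$
$$x^+=\tfrac12Jx+u(l)e_{\tau-1},\qquad l\in[\tau+1]. \tag{16}$$
For state feedback, take $y=x$ and add
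$$x^+=(4x(0)+u(l))e_0,\qquad l\in[n]. \tag{17}$$
For output feedback, take $y=x(0)$ and instead add
$$x^+=(4x(0)+u(l))e_0+\tfrac12Jx,\qquad l\in[n], \tag{18}$$
$$x^+=\tfrac12x(0)(e_0+g),\qquad g\in\mathcal G. \tag{19}$$
Here $\mathcal G$ consists of the vectors $g=2^{-h}\sum_{j=1}^\tau k_je_j$ with $\|g\|\le1$, where $h,k_j$ are integers, $0\le h\le\lceil\log_2n\rceil$ and $|k_j|\le Y$. Thus $|\mathcal G|\le(\log_2n+2)(3Y)^\tau\le n$. Each construction has at most $N$ modes.

Assumption 1 holds with $\kappa=5$ and $\rho=1/2$. In (15), (17) and (18), a feedback of norm $4$ removes the term $4x(0)e_0$, and so does an output injection of norm $4$. What remains is $0$ or $J/2$. In (16) and (19), we already have $\|A^t\|\le\sqrt2\,2^{-t}$.

Suppose a controller keeps $\|x_t\|,\|u_t\|\le\bar\Gamma$ whenever $d\le1$ and $v=0$. The value of $\bar\Gamma$ is specified below. Call a finite output sequence *feasible* if it arises in closed loop from an admissible signal with $d\le1$ and $v=0$. The controller is deterministic, so the outputs determine its inputs, and we may choose the modes that explain a sequence afterwards. Along a feasible sequence, all inputs and states have norm at most $\bar\Gamma$. All switches below are congruent modulo $\tau$, which ensures admissibility.

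*b) Forcing a large state.* Feed the controller the outputs of $x_t=4^te_0$. If $\|\bar u_t\|\le Y$ for all $t<T$, this sequence is feasible up to time $T$. To see this, divide $\{0,\dots,T-1\}$ into intervals of length $\tau$, counting backwards from the end, so that only the first may be shorter. On each interval, some unit vector is orthogonal to all $\bar u_t$. Its nearest point $a\in\mathcal A$ has $|a^\top\bar u_t|\le1$. Use this mode of (15) with $w_t=-(a^\top\bar u_t)e_0$.

Since $4^t$ is unbounded, there is a first time $T$ with $\|\bar u_T\|>Y$. Choose $l\in[\tau+1]$ with $|u_T(l)|>Y/\sqrt{\tau+1}$. From time $T$, run mode $l$ of (16) for $\tau$ steps with $w=0$. Whatever the later inputs are,
$$|x_{T+\tau}(0)|=2^{1-\tau}|u_T(l)|\ge\zeta .$$
It remains to show that from any such state, at a time when a switch is allowed, $|x(0)|$ can be at least doubled by a later time when a switch is allowed. Repeating this contradicts the bound $\bar\Gamma$.

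*c) State feedback.* Let
$$r_0=\tfrac14\zeta^{(2/3)^\tau}\ge1,\qquad r_{s+1}=2r_s^{3/2},\qquad\bar\Gamma=r_0\sqrt{n/2}.$$
Then $4r_s=(4r_0)^{(3/2)^s}\le\zeta$ for $s\le\tau$. We construct sets $V_s\subseteq[n]$ of modes (17) that all explain the same next $s$ states and satisfy $|V_s|\ge2\bar\Gamma^2/r_s^2$. We start with $V_0=[n]$.

Given $V_s$, the current input satisfies $\|u\|\le\bar\Gamma$. At least half of the indices in $V_s$ therefore have $|u(l)|\le r_s$. Cover $[-r_s,r_s]$ by at most $2r_s$ intervals of length two with centers in $[-r_s,r_s]$. For some center $f$, the set $V_{s+1}=\{l\in V_s:|u(l)-f|\le1\}$ satisfies
$$|V_{s+1}|\ge\frac{|V_s|}{4r_s}\ge\frac{2\bar\Gamma^2}{r_{s+1}^2}.$$
Take $(4x(0)+f)e_0$ as the next state. Every mode in $V_{s+1}$ explains it with $\|w\|\le1$. Since $|f|\le\zeta\le|x(0)|$, the value $|x(0)|$ at least triples.

The set $V_\tau$ is nonempty, so a single mode explains all $\tau$ steps. This gives the contradiction. The value of $\bar\Gamma$ yields (14b), because $(4^{-\tau}/3)^{(2/3)^\tau}$ is bounded below by an absolute constant.

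*d) Output feedback.* Let $r=8^{-\tau}\zeta$ and $\bar\Gamma=r\sqrt{n/\tau}$, and note that $\bar\Gamma\le n$. Start from a state with $\zeta\le|x(0)|\le\bar\Gamma$ and put $\chi=2^{-\tau}x(0)$. Then $1\le|\chi|\le n$.

Run a mode (19) for $\tau$ steps with $w=0$. The outputs do not depend on $g$, and the final state is $\chi(e_0+g)$. Counting time from this point, feed the controller the outputs $\chi,4\chi,\dots,4^\tau\chi$. We prove by induction on $s\le\tau$ that this sequence is feasible up to $4^s\chi$. For $s=0$, take $g=0$.

For $s\ge1$, the induction hypothesis gives $\|u_t\|\le\bar\Gamma$ for $t<s$. By averaging, some $l\in[n]$ has $\sum_{t<s}u_t(l)^2\le\tau\bar\Gamma^2/n=r^2$. In mode $l$ of (18), with disturbances along $e_0$,
$$x_{t+1}(0)=4x_t(0)+u_t(l)+2^{-t-1}\chi\,g(t+1)+w_t(0). \tag{20}$$

Let $h$ be the integer with $2^{h-1}<|\chi|\le2^h$. For $t<s$, obtain $g(t+1)$ by rounding $-2^{t+1}u_t(l)/\chi$ towards zero to a multiple of $2^{-h}$. Set the other coordinates to zero. Then $g\in\mathcal G$, since
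$$2^h|g(t+1)|\le2^{\tau+1}r\le Y,\qquad\|g\|\le\sqrt\tau\,4^\tau r/\zeta\le1 .$$
The two middle terms on the right of (20) sum to at most one in absolute value, so $w_t$ can cancel them. This completes the induction.

Over these $2\tau$ steps, $x(0)$ has been multiplied by $2^\tau$, which gives the contradiction. The value $\bar\Gamma=32^{-\tau}Y\sqrt{n/\tau}$ yields (14a). ∎

### B. Proof of Proposition 1

For fixed $b$, every map in (3) is assembled from a bounded number of sums and products of matrices of norm at most $\kappa$. The same holds for the maps to the states and inputs within a block. This proves (a) once $b$ is chosen.

For (b), run mode $j$ with controller $i$ on one block, with $\|x_0\|=1$ and no probe or disturbance. Define
$$u_t^0=K_j(A_j+B_jK_j)^tx_0,\qquad y_t^0=C_j(A_j+B_jK_j)^tx_0 .$$
These signals are $O(\rho^t)$, and they form an input-output trajectory of mode $j$ from $x_0$. In stacked form,
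$$y-y^0=T_j(u-u^0)=T_i(u-u^0)+r .$$
If $i,j$ are near, then $\|r\|\le\varepsilon\Lambda_b$, where $\Lambda_b$ depends only on $\kappa$ and $b$.

Let $\chi_t$ be the state of mode $i$ driven by $u-u^0$ from zero, so that $y_t=C_i\chi_t+y^0_t+r_t$. With $\delta_t=\chi_t-\xi_t$, equation (2) gives
$$\begin{aligned}\delta_{t+1}&=(A_i+L_iC_i)\delta_t-B_iu_t^0+L_i(y_t^0+r_t),\\ \xi_{t+1}&=(A_i+B_iK_i)\xi_t-L_i(C_i\delta_t+y_t^0+r_t),\\ x_{t+1}&=(A_j+L_jC_j)x_t+B_jK_i\xi_t-L_j\big(C_i(\xi_t+\delta_t)+y_t^0+r_t\big).\end{aligned}$$
This is a cascade of three systems whose transition matrices have powers bounded by $\kappa\rho^t$. Hence
$$\|x_b\|\le c'\big((b+1)^3\rho^b+\varepsilon\Lambda_b\big),$$
where $c'$ depends only on $(\kappa,\rho)$. Choose $b$ with $c'(b+1)^3\rho^b\le1/8$ and $\kappa\rho^b\le1/4$. Then choose $\varepsilon$ with $c'\varepsilon\Lambda_b\le1/8$. Since $\Psi_j=(A_j+L_jC_j)^b$, this proves (b).

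For (c), write (2) in stacked form as $u=\mathcal K_iy+p$. The output part of $\Phi_{ji}$ is $S_j=(I-T_j\mathcal K_i)^{-1}T_j$. The inverse exists because $T_j\mathcal K_i$ is strictly block lower triangular. Direct multiplication gives
$$T_j-T_{j'}=(I-T_j\mathcal K_i)(S_j-S_{j'})(I-\mathcal K_iT_{j'}).$$
The outer factors are bounded in terms of $\kappa$ and $b$. Enlarging $\Lambda$ proves (c). ∎

### C. Construction of the probing subspace and the norm

*Proof of Proposition 2.* Start with $P=0$ and the empty graph on $[n]$. Suppose some pair has $\|M_j-M_{j'}\|\ge1/\Lambda$ but $\|(M_j-M_{j'})P\|<1/(\Lambda\ell)$. Add this pair as an edge, and add a top right singular vector of $M_j-M_{j'}$ to the range of $P$. Repeat as long as possible. No pair is added twice.

The resulting graph has no cycle of length at most $\ell$. Otherwise, let $\{j,j'\}$ be the earliest edge of such a cycle and let $v$ be its unit vector. Every other edge $\{a,a'\}$ of the cycle was added later, so $\|(M_a-M_{a'})v\|<1/(\Lambda\ell)$. The triangle inequality gives $\|(M_j-M_{j'})v\|<1/\Lambda$, a contradiction.

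A graph with more than $2n$ edges has a subgraph of minimum degree at least three, obtained by repeatedly deleting vertices of degree at most two. If there is no cycle of length at most $\ell$, a ball of radius $\ell/2$ in this subgraph has at least $3\cdot2^{\ell/2}-2>N$ vertices. This is impossible, so $P$ has rank at most $2n$.

For a pair as in the statement, let $e$ be a top left singular vector of $(M_j-M_{j'})P$. Then $e^\top(M_j-M_{j'})Pg$ is Gaussian with standard deviation at least $1/(\Lambda\ell)$. Its density is at most $\Lambda\ell/2$, which proves the claim. ∎

*Proof of Proposition 3.* Let $\mathcal E_0=\mathcal E$ and
$$\mathcal E_{n+1}=\Big\{\frac{M^\top e}{\|M^\top e\|}:\ e\in\mathcal E_n,\ M\in\mathcal F,\ M^\top e\ne0\Big\}.$$
With an empty maximum read as zero, define
$$\|x\|_*=\max\Big\{\frac{\|x\|}{\sqrt N},\ \sup_{n\ge0}2^{-n}\max_{e\in\mathcal E_n}|e^\top x|\Big\}.$$
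This is a norm, and (a) is immediate. For $e\in\mathcal E_n$ and $M\in\mathcal F$, the definition of $\mathcal E_{n+1}$ gives $|e^\top Mx|\le\|M\|\,2^{n+1}\|x\|_*$. This proves (b).

For (c), note that $|\mathcal E_n|\le m^{n+1}$ and that each $e^\top Pg$ is a centered Gaussian of variance at most one. The expected maximum modulus of $k$ such variables is at most $\sqrt{2\log(2k)}$. Together with $\mathbb E\|Pg\|\le\sqrt{2N}$, this gives
$$\mathbb E\|Pg\|_*\le\sqrt2+\sum_{n\ge0}2^{-n}\sqrt{2(n+2)\log m}\le7\sqrt{\log m}.\qquad∎$$
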